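\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{Short Proofs for Direct Data-Driven\\ Reduction and Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mao, Williams, Mylvaganam and Scarciotti have used Sylvester equations to design reduced-order models and output regulators from noise-free samples of a discrete-time linear system. We give short, self-contained proofs of their two principal theorems, with the same designs and no added hypothesis. For the reduction of single-input single-output systems, one multiplication of the sampled difference equation shows that all the prescribed moments are matched. For state-feedback regulation with a known exosystem matrix, stability is read off the sampled dynamics, and the error is shown to be an output of the unforced closed loop. In both problems, the rank conditions on the measured data are needed only to guarantee that the design equations can be solved.
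\end{abstract}

\begin{IEEEkeywords}
Data-driven control, model order reduction, moment matching, output regulation, polynomial methods
\end{IEEEkeywords}

\section{Introduction}
Many engineering systems are easier to measure than to model, which motivates designs that act on samples directly. In \cite{partII}, the framework of \cite{partI} is used to obtain two such designs: a reduced-order model computed from input-output data \cite[Theorem 6]{partII}, and a dynamic state-feedback regulator computed without measuring the exogenous signal \cite[Theorem 12]{partII}. Each theorem is the principal result of one half of that article, so we prove both.

The original proofs first convert the design equations into model-based ones and then invoke model-based theory. We work with the design equations as they stand. Below we review the closest arguments known to us and identify the ideas that we borrow.

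\textit{Model Order Reduction:} Moments were linked to Sylvester equations in \cite{gallivan}, and the family of models considered here is due to Astolfi \cite{astolfi}. The proof in \cite{partII} builds a non-minimal realisation, finds its spectrum, recovers the solution of its Sylvester equation from data, and determines the rows of that solution through an invariant subspace \cite[Lemmas 1, 4 and 5]{partII}. It then relies on \cite{astolfi} to pass from that solution to the moments, and from the moments to a model. Burohman \textit{et al.} \cite{burohman1,burohman2} instead obtain moments by combining the columns of Hankel matrices into exponential trajectories, and solve an interpolation problem afterwards. We use the same kind of combination, but take its coefficients from the resolvent of the reduced model, so that the two tasks become one. The scalar factor in \eqref{eq:det} that makes this possible appears in the error factorisation of Wolf, Panzer and Lohmann \cite{wolf}. Viewing a matrix as multiplication by $z$ modulo a polynomial is the idea behind polynomial models \cite{fuhrmann}.

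\textit{Output Regulation:} Internal-model regulators go back to \cite{francis,davison}. The design of \cite{partII} combines forwarding with the linear matrix inequality (LMI) of De Persis and Tesi \cite{depersis} and with a constraint that removes the exogenous signal, as in Hu \textit{et al.} \cite{hu}. Its proof passes through four lemmas \cite[Lemmas 8--11]{partII}, and leaves the convergence of the error to the theory in \cite{huang}. Bisoffi \textit{et al.} \cite{bisoffi} analyse a different, one-step design by means of a factorisation of the exogenous data, a closed-loop representation and a steady-state Sylvester equation. We need none of these three objects. For convergence we use the classical error-space device of filtering the closed loop by the minimal polynomial of the exosystem, see \cite{davison,franklin}. For solvability we use the construction of \cite{depersis} and the eigenvector argument of \cite[Theorem 1(a)]{ssc}, both written out in full. The observation that a feasible data-based LMI can certify a controller without identifying the plant is due to \cite{vanwaarde}.

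\textbf{Contributions.} For noise-free data we obtain the following.
\begin{itemize}
\item[(I)] We prove \cite[Theorem 6]{partII} without an auxiliary realisation, a Jordan form, or any result on Sylvester equations or moment matching. Repeated interpolation points require no separate treatment.
\item[(II)] We prove \cite[Theorem 12]{partII}, including the convergence of the error, without a closed-loop parametrisation or the regulator equations. Here the gain is smaller than in (I), since we keep the triangular form and the Lyapunov test on which the design is built.
\item[(III)] We prove that, under the hypotheses of \cite{partII}, all the design equations have solutions. This is the only place where the measured data must satisfy a rank condition.
\end{itemize}
We do not treat the noise bounds, the error-feedback extension or the appendices of \cite{partII}.

\textbf{Organisation.} Section~\ref{sec:prelim} lists the tools. Sections~\ref{sec:mor} and~\ref{sec:reg} deal with reduction and regulation, and each ends with an example that can be checked by hand. Section~\ref{sec:concl} contains closing comments.

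\textbf{Notation.} The spectrum of $A$ is $\lambda(A)$, and $A$ is Schur if $\lambda(A)$ lies in the open unit disc. We write $P\succ0$ if $P$ is symmetric and positive definite, $\adj$ for the adjugate, $\col$ for vertical stacking and $\otimes$ for the Kronecker product. The forward shift is $(\sigma x)(k):=x(k+1)$. Samples of a signal are stored under its capital letter, for instance
\[
X_-:=[x(0)\ \cdots\ x(T-1)],\quad X_+:=[x(1)\ \cdots\ x(T)].
\]

\section{Preliminaries}\label{sec:prelim}

\subsection{Congruences of Rational Functions}\label{sec:cong}
Fix a finite set $\mathcal I$ of complex points $z_i$, with multiplicities $m_i\ge1$. For rational functions $f$ and $h$ without poles in $\mathcal I$, write $f\equiv h$ if $f-h$ vanishes to order at least $m_i$ at every $z_i$. For vectors this is meant entrywise. Congruences can be added, and can be multiplied by any rational function without poles in $\mathcal I$.

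\subsection{Textbook Facts}
Besides the Cayley--Hamilton theorem and the identity $\det(I-\rho L)=1-L\rho$ for a column $\rho$ and a row $L$, we use two facts, both only in Section~\ref{sec:reg}; see, \textit{e.g.}, \cite{sontag}. Put
\[
\mathcal L(P,H):=\begin{bmatrix}P&H\\H^\top&P\end{bmatrix}.
\]
\begin{itemize}
\item[(F1)] A real matrix $A$ is Schur if and only if $\mathcal L(P,AP)\succ0$ for some $P$. By a Schur complement, this is the Lyapunov test $P\succ0$, $P-APA^\top\succ0$.
\item[(F2)] A pair $(A,B)$ is controllable if and only if no complex left eigenvector $w$ of $A$ satisfies $wB=0$. In that case $A+BK$ is Schur for some real $K$.
\end{itemize}

\section{Model Order Reduction}\label{sec:mor}
This section proves the reduction theorem. The key is that the input-to-state transfer function of the reduced model is, up to congruence, an eigenvector of $S$ with eigenvalue $z$.

\subsection{Problem Formulation}
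Consider the unknown single-input single-output system
\begin{equation}\label{eq:fom}
\sigma x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $x(k)\in\RR^n$. Its transfer function is $W=b/a$, where
\begin{align*}
a(z)&:=\det(zI-A)=\textstyle\sum_{j=0}^n a_jz^j,\\
b(z)&:=C\adj(zI-A)B=\textstyle\sum_{j=0}^n b_jz^j.
\end{align*}
The input and the output are recorded for $-n\le k\le T-1$. For $0\le j\le n$, define the row
\[
Y_j:=[y(j-n)\ \cdots\ y(j-n+T-1)],
\]
and define $U_j$ likewise. Applying $C\adj(\sigma I-A)$ to $(\sigma I-A)x=Bu$ gives $a(\sigma)y=b(\sigma)u$, and hence
\begin{equation}\label{eq:arx}
\sum_{j=0}^n a_jY_j=\sum_{j=0}^n b_jU_j.
\end{equation}
The data matrices of \cite{partII} are $U_-=U_n$ and
\begin{align*}
\widetilde X_-&=\col(Y_0,\dots,Y_{n-1},U_0,\dots,U_{n-1}),\\
\widetilde X_+&=\col(Y_1,\dots,Y_n,U_1,\dots,U_n).
\end{align*}

Let $S\in\RR^{\nu\times\nu}$ have characteristic polynomial $\prod_i(z-z_i)^{m_i}$, with distinct $z_i$, and let $\mathcal I:=\lambda(S)$. The moments of \eqref{eq:fom} at $\mathcal I$ are the numbers $(-1)^jW^{(j)}(z_i)/j!$ with $0\le j<m_i$. A model with transfer function $\widehat W$ therefore matches them exactly when $\widehat W\equiv W$, in the sense of Section~\ref{sec:cong}.

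\subsection{Reduction under Input-output Measurements}
Let $e_n$ be the $n$-th row of the identity matrix of order $2n$. The following statement contains \cite[Theorem 6]{partII}.

\begin{theorem}\label{thm:mor}
Consider system \eqref{eq:fom}. Let $L\in\RR^{1\times\nu}$ and $G\in\RR^\nu$, and suppose that $\mathcal I$ is disjoint from $\lambda(A)$ and from $\lambda(S-GL)$.
\begin{enumerate}
\item[(i)] For every $\Gamma\in\RR^{T\times\nu}$ such that
\begin{equation}\label{eq:lme}
\widetilde X_+\Gamma=\widetilde X_-\Gamma S,\qquad U_-\Gamma=L,
\end{equation}
the model
\begin{equation}\label{eq:rom}
\sigma\hat x=(S-GL)\hat x+Gu,\qquad \hat y=e_n\widetilde X_-\Gamma S\hat x
\end{equation}
matches the moments of \eqref{eq:fom} at $\mathcal I$.
\item[(ii)] If $0\notin\mathcal I$ and $\rank\col(U_-,\widetilde X_-)=2n+1$, then \eqref{eq:lme} has a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
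(i) The vector $\rho(z):=(zI-S+GL)^{-1}G$ has no pole in $\mathcal I$, and
\begin{equation}\label{eq:det}
1-L\rho=\det(I-\rho L)=\frac{\det(zI-S)}{\det(zI-S+GL)}\equiv0.
\end{equation}
By the definition of $\rho$, we also have $(zI-S)\rho=G(1-L\rho)$. Thus $L\rho\equiv1$ and $S\rho\equiv z\rho$. Set $g:=\Gamma\rho$. Multiplying \eqref{eq:lme} by $\rho$ gives
\[
\widetilde X_+g\equiv z\widetilde X_-g,\qquad U_ng\equiv1,
\]
and shows that the transfer function of \eqref{eq:rom} is $\widehat W=e_n\widetilde X_+g=Y_ng$. Row by row, the first congruence reads $Y_{j+1}g\equiv zY_jg$ and $U_{j+1}g\equiv zU_jg$ for $j<n$. Therefore
\[
z^nY_jg\equiv z^j\widehat W,\qquad z^nU_jg\equiv z^j,\qquad 0\le j\le n.
\]
Multiplying \eqref{eq:arx} by $z^ng$ now yields $a\widehat W\equiv b$. Since $a$ has no zero in $\mathcal I$, we conclude that $\widehat W\equiv W$.

(ii) The matrices $S$ and $a(S)$ are invertible, so we may set $\ell:=LS^{-n}a(S)^{-1}$. By the rank condition, there is a $\Gamma$ with
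\begin{align*}
U_j\Gamma&=\ell\,a(S)S^j,\qquad 0\le j\le n,\\
Y_j\Gamma&=\ell\,b(S)S^j,\qquad 0\le j<n.
\end{align*}
As $a_n=1$, equation \eqref{eq:arx} gives
\[
Y_n\Gamma=\ell\,a(S)b(S)-\ell\,b(S)\bigl(a(S)-S^n\bigr)=\ell\,b(S)S^n.
\]
Hence $Y_{j+1}\Gamma=Y_j\Gamma S$ and $U_{j+1}\Gamma=U_j\Gamma S$ for all $j<n$, and $U_n\Gamma=L$. These are the rows of \eqref{eq:lme}.
\end{proof}

\begin{remark}
In \cite{partII} it is also assumed that \eqref{eq:fom} is minimal, that $(S,L)$ is observable and that $S$ is non-derogatory. The proof invokes none of these. The last two already follow from $\lambda(S)\cap\lambda(S-GL)=\emptyset$.
\end{remark}

\begin{remark}
The same vector $\rho$ proves the input-state result \cite[Theorem 3]{partII}. If $X_+\Gamma=X_-\Gamma S$ and $U_-\Gamma=L$, then multiplying $X_+=AX_-+BU_-$ by $g=\Gamma\rho$ gives $(zI-A)X_-g\equiv B$. Hence $CX_-\Gamma\rho\equiv W$.
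\end{remark}

\subsection{Numerical Example}
Let $W(z)=z/(z^2-z-1)$ and $S=L=G=1$. The system has a trajectory of period three with $U_-=[-1\ \ {-1}\ \ 1]$ and $Y_2=[1\ \ 0\ \ 0]$. With $T=3$, the rank required in (ii), which is five, cannot be reached. However, $\Gamma=-\col(1,1,1)$ solves \eqref{eq:lme} by periodicity, so (i) applies. Indeed, $\widehat W(z)=-1/z$ and $\widehat W(1)=W(1)=-1$.

\section{Output Regulation}\label{sec:reg}
This section proves the regulation theorem. The exogenous signal is removed twice by polynomials that annihilate $S$: first from the data, and then from the closed loop.

\subsection{Problem Formulation}
Consider the exosystem, plant and internal model
\begin{subequations}\label{eq:sys}
\begin{align}
\sigma\omega&=S\omega,\\
\sigma x&=Ax+Bu+E\omega,\label{eq:x}\\
e&=Cx+Du+F\omega,\label{eq:e}\\
\sigma\xi&=\Phi\xi+\Psi e,\label{eq:xi}
\end{align}
\end{subequations}
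where $\omega$, $x$, $u$ and $e$ have dimensions $\nu$, $n$, $m$ and $p$. The plant matrices and the signal $\omega$ are unknown. The matrix $S$ is known and has no eigenvalue in the open unit disc. Let $\mu$ be its minimal polynomial, of degree $q$. Then $\Phi:=I_p\otimes\phi$ and $\Psi:=I_p\otimes\psi$, where $\phi\in\RR^{q\times q}$ has characteristic polynomial $\mu$, $\psi\in\RR^q$, and $(\phi,\psi)$ is controllable.

We seek a feedback of $x$ and $\xi$ with two properties.
\begin{itemize}
\item[(O1)] For $\omega=0$, the closed loop is exponentially stable.
\item[(O2)] From every initial state of \eqref{eq:sys}, $e(k)\to0$.
\end{itemize}
Fix $z^*\in\RR^\nu$ and put $\mathcal W:=[z^*\ \ Sz^*\ \cdots\ S^{T-1}z^*]$. The assumptions of \cite{partII} are as follows.

\begin{assumption}\label{as:stab}
There is a $K$ for which $A+BK$ is Schur.
\end{assumption}

\begin{assumption}\label{as:nonres}
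The matrix $\left[\begin{smallmatrix}A-sI&B\\C&D\end{smallmatrix}\right]$ has full row rank for each $s\in\lambda(S)$.
\end{assumption}

\begin{assumption}\label{as:rank}
The matrix $\col(X_-,U_-,\mathcal W)$ has full row rank.
\end{assumption}

\subsection{The Data-driven Dynamic State-feedback Problem}
Given samples of a trajectory of \eqref{eq:sys}, with $E_-$ holding those of $e$, the design of \cite{partII} has three steps.
\begin{enumerate}
\item[(D1)] Find $Q_x\in\RR^{T\times n}$ such that, with $P_x:=X_-Q_x$,
\[
\mathcal L(P_x,X_+Q_x)\succ0,\qquad \mathcal WQ_x=0.
\]
Set $K_x:=U_-Q_xP_x^{-1}$ and $v:=u-K_xx$.
\item[(D2)] Find $\Upsilon\in\RR^{pq\times n}$ such that
\[
\Upsilon X_+Q_xP_x^{-1}=\Phi\Upsilon+\Psi E_-Q_xP_x^{-1}.
\]
Set $\zeta:=\xi-\Upsilon x$, with data matrices $Z_-$ and $Z_+$.
\item[(D3)] Find $Q_\zeta\in\RR^{T\times pq}$ such that, with $P_\zeta:=Z_-Q_\zeta$,
\[
\mathcal L(P_\zeta,Z_+Q_\zeta)\succ0,\qquad \mathcal WQ_\zeta=0.
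\]
Set $K_\zeta:=V_-Q_\zeta P_\zeta^{-1}$.
\end{enumerate}
Assumption~\ref{as:rank} implies that $\rank\mathcal W=\nu$, so the following statement contains \cite[Theorem 12]{partII}.

\begin{theorem}\label{thm:reg}
Consider system \eqref{eq:sys} and suppose that $\rank\mathcal W=\nu$.
\begin{enumerate}
\item[(i)] For every solution of (D1)--(D3), the regulator
\begin{equation}\label{eq:u}
u=K_xx+K_\zeta(\xi-\Upsilon x)
\end{equation}
achieves (O1) and (O2).
\item[(ii)] Under Assumptions~\ref{as:stab}--\ref{as:rank}, (D1) has a solution. For each such solution, (D2) has exactly one solution. If, in addition, $\col(Z_-,V_-,\mathcal W)$ has full row rank, then (D3) has a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) \textit{(Stability)} Suppose that $\mathcal Wg=0$, with $g=\col(g_0,\dots,g_{T-1})$. The matrix $g(S):=\sum_kg_kS^k$ annihilates $z^*$ and commutes with $S$, so $g(S)\mathcal W=0$. Hence $g(S)=0$. Since $\Omega_-g=g(S)\omega(0)$, we have
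\begin{equation}\label{eq:kill}
\mathcal Wg=0\quad\Longrightarrow\quad\Omega_-g=0.
\end{equation}

By \eqref{eq:xi}, and then by \eqref{eq:x} and \eqref{eq:e},
\begin{equation}\label{eq:zeta}
\sigma\zeta-\Phi\zeta=\Phi\Upsilon x+\Psi e-\Upsilon\sigma x=Mx+Nv+R\omega,
\end{equation}
where $N:=\Psi D-\Upsilon B$, $M:=\Phi\Upsilon+\Psi C-\Upsilon A+NK_x$ and $R:=\Psi F-\Upsilon E$. Write \eqref{eq:zeta} for the samples and multiply by $Q_x$. The middle expression becomes zero by (D2). The last becomes $MP_x$, because $V_-Q_x=0$ and $\Omega_-Q_x=0$. Thus $M=0$, and under \eqref{eq:u}, that is, $v=K_\zeta\zeta$, the state matrix in the coordinates $(x,\zeta)$ is
\[
\begin{bmatrix}A+BK_x&BK_\zeta\\0&\Phi+NK_\zeta\end{bmatrix}.
\]
In the same way, multiplying the sampled \eqref{eq:x} by $Q_x$ and the sampled \eqref{eq:zeta} by $Q_\zeta$ gives
\[
X_+Q_x=(A+BK_x)P_x,\qquad Z_+Q_\zeta=(\Phi+NK_\zeta)P_\zeta.
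\]
The two LMIs are therefore the test (F1) for the two diagonal blocks, which proves (O1).

\textit{(Regulation)} Take any closed-loop trajectory. Since $\mu(\sigma)\omega=\mu(S)\omega=0$, the signal $\mu(\sigma)\col(x,\xi)$ is a trajectory of the closed loop with $\omega=0$. It tends to zero by (O1).

Let $c$ be the last row of $[\psi\ \ \phi\psi\ \cdots\ \phi^{q-1}\psi]^{-1}$, so that $c\phi^j\psi=0$ for $0\le j<q-1$ and $c\phi^{q-1}\psi=1$. Iterating the $i$-th block $\sigma\xi_i=\phi\xi_i+\psi e_i$ of \eqref{eq:xi} gives
\[
c\sigma^j\xi_i=c\phi^j\xi_i\quad(0\le j<q),\qquad c\sigma^q\xi_i=c\phi^q\xi_i+e_i.
\]
As $\mu$ is monic and $\mu(\phi)=0$, it follows that $e_i=c\,\mu(\sigma)\xi_i$. This proves (O2).

(ii) Choose $K$ as in Assumption~\ref{as:stab}, and $P$ as in (F1) for $A+BK$. By Assumption~\ref{as:rank}, there is a $Q_x$ with
\begin{equation}\label{eq:lift}
\col(X_-,U_-,\mathcal W)\,Q_x=\col(P,KP,0).
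\end{equation}
Then $X_+Q_x=(A+BK)P$ by \eqref{eq:x} and \eqref{eq:kill}, so (D1) holds.

For any solution of (D1), the matrix $A_x:=X_+Q_xP_x^{-1}$ is Schur by (F1), so $\mu(A_x)$ is invertible. If $\Upsilon A_x=\Phi\Upsilon$, then $\Upsilon\mu(A_x)=\mu(\Phi)\Upsilon=0$, whence $\Upsilon=0$. The square linear system in (D2) therefore has exactly one solution.

For this solution $M=0$, since the argument in (i) for that identity used only (D1) and (D2). Suppose that $w\ne0$, $w\Phi=sw$ and $wN=0$. Then $s\in\lambda(S)$ and
\[
w\begin{bmatrix}-\Upsilon&\Psi\end{bmatrix}
\begin{bmatrix}A-sI&B\\C&D\end{bmatrix}
=w\begin{bmatrix}M-NK_x&N\end{bmatrix}=0.
\]
Assumption~\ref{as:nonres} forces $w\Psi=0$, which contradicts the controllability of $(\Phi,\Psi)$. By (F2), some $\Phi+NK$ is Schur. Repeating the construction \eqref{eq:lift} for \eqref{eq:zeta}, with $(\Phi,N,Z_\pm,V_-)$ in place of $(A,B,X_\pm,U_-)$, solves (D3).
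\end{proof}

\subsection{Numerical Example}
Let $\sigma x=x+u+\omega$, $e=x$ and $S=\Phi=\Psi=z^*=1$. With $\omega=1$ and $x(0)=\xi(0)=0$, the input $U_-=[0\ \ {-2}\ \ {-1}]$ produces $X_-=[0\ \ 1\ \ 0]$ and $X_+=[1\ \ 0\ \ 0]$. The choice $Q_x=\col(0,1,-1)$ solves (D1) and leads to $K_x=\Upsilon=-1$. Then $Z_-=-V_-=[0\ \ 1\ \ 1]$ and $Z_+=[1\ \ 1\ \ 1]$, so the last rank condition in (ii) fails. However, $Q_\zeta=\col(-1,1,0)$ solves (D3) with $K_\zeta=-1$, so (i) applies. Indeed, the regulator $u=-2x-\xi$ makes the closed-loop state matrix nilpotent and gives $e(k)=0$ for all $k\ge2$.

\section{Conclusion}\label{sec:concl}
We have proved the reduction and regulation theorems of \cite{partII} directly from their design equations. The first reduces to the congruence $a\widehat W\equiv b$. The second reduces to two Lyapunov inequalities and the identity $e_i=c\,\mu(\sigma)\xi_i$.

A natural next step is to examine error feedback with several outputs in the same way. The obstruction found in \cite[Proposition 4.3]{bisoffi} suggests that the design itself, and not only its proof, would have to change.

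\end{document}
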